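# Optimal Conditional Coverage using Smoothed Interquantile Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce Smoothed Conformal Interquantile Regression (SCIR), which turns black-box quantile estimates into prediction sets with finite-sample marginal coverage. Let $\rho$ be the root-mean-square error of these estimates on the probability scale. For their method CIR, Guo, Luo and Zhou (2026) bound the conditional coverage deficit by order $\rho^{1/3}$, assuming unimodality. SCIR has root-mean-square conditional coverage error at most $S\rho+(2n)^{-1/2}$ without any shape assumption, where $n$ is the calibration size and the user chooses $S$. For every vector of estimated quantiles, its length is the smallest that any procedure with this error can guarantee, up to lower-order changes in $S$ and in the level.

We deduce the exact trade-off between coverage and length. Matching the shortest union of $K$ intervals of probability $1-\alpha+h$ costs a minimax error of $(4/3+o(1))K\rho/\sqrt h$ when $\rho^{2/3}\ll h\ll1$. We also propose SCIR+, which serves all levels with one score. It multiplies the error by the square root of a logarithm, and we prove that this factor is necessary.

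## 1 Introduction

Conformal prediction converts a fitted model into prediction sets whose marginal coverage is guaranteed under exchangeability. In regression, one also wants the sets to be short and to cover at nearly the nominal rate for each input. Both properties depend on how the errors of the model pass into the sets.

Conformalized quantile regression (CQR; Romano, Patterson and Candès 2019) uses two quantiles fixed in advance, and its intervals can be long on skewed data. Optimal distributional conformal prediction (Chernozhukov, Wüthrich and Zhu 2021), conformal histogram regression (Sesia and Romano 2021) and CIR (Guo, Luo and Zhou 2026) search among many quantiles for a short interval. The main theorem for CIR assumes i.i.d. data, mean-square accuracy $\rho$ and unimodality. It gives a conditional coverage deficit of order $\rho^{1/3}+\sqrt{\log n/n}$ outside an event of probability about $\rho^{1/3}$. It states no bound on length.

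The search has a real cost. An error of size $\delta$ confined to a range of levels of width $\delta$ contributes only about $\delta^3$ to $\rho^2$, and the shortest interval may end in that range.

SCIR avoids relying on any narrow range of levels. It gives each interquantile interval an inclusion probability and minimizes length subject to a bound $S$ on the roughness of these probabilities. The coverage error is then linear in $\rho$. Letting $S$ grow, however slowly, makes the sets asymptotically as short as the best Borel sets.

The solutions at different levels need not be nested, whereas CIR has one score for all levels. SCIR+ recovers this property by reconciling solutions computed under a geometric sequence of roughness penalties. Our lower bounds apply to all procedures, conformal or not, and one of them holds under the three assumptions of the CIR theorem.

Section 2 reviews earlier work and Section 3 describes the two methods. Section 4 states the guarantees and lower bounds, and Section 5 concludes. The longer proofs are in the appendix.

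## 2 Related Work

The closest general guarantee is that of Gao et al. (2025), which does not need unimodality. If the estimated conditional law is accurate to $\delta$ *uniformly* over unions of $K$ intervals, they obtain a coverage deficit $O(\delta)$ and the oracle length at level $1-\alpha+O(\delta)$. Under mean-square accuracy, $\delta$ can be of order $\rho^{2/3}$, as noted above. Our coverage error is polynomially smaller when a larger slack in the level is allowed, and we determine how much slack is required.

Isaev et al. (2026) give $L^p$ bounds on the conditional coverage of CQR, with the equal-tailed interval as the length benchmark. Ohn (2026) derives minimax rates for highest-density sets under Hölder and margin conditions. We assume neither a density nor smoothness. Zhang et al. (2026) show that optimal unions of intervals need not be nested, and prove length optimality before calibration. Gollapudi et al. (2026) obtain nested conformal subgraphs from parametric minimum cuts, losing constant factors in size and miscoverage.

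Several of our tools are known. Inclusion probabilities are the fuzzy sets of Geyer and Meeden (2005). We calibrate randomized nested sets as in Romano, Sesia and Candès (2020) and Gupta, Kuchibhotla and Ramdas (2022). Optimizing efficiency under a bound on sensitivity follows Hampel (1974). Monotonicity at a fixed penalty is an instance of Topkis (1978). Hiding information in unobserved covariate cells is in the spirit of Barber et al. (2021).

## 3 Proposed Method

### 3.1 Problem Setup

We have a training set, $n$ calibration pairs and a test pair $(X,Y)$. The response lies in a known interval $\mathcal Y$, possibly $\mathbb R$. Write $\tau=1-\alpha$.

A black box fitted on the training set returns estimates $\hat q_1(x)<\dots<\hat q_{T-1}(x)$, interior to $\mathcal Y$, of the conditional quantiles at levels $t/T$. They cut $\mathcal Y$ into *bins* $I_1(x),\dots,I_T(x)$, with $\hat q_t(x)\in I_t(x)$. Bin $t$ has length $d_t(x)>0$. The end bins may be infinite, and $0\cdot\infty=0$. With $F$ the conditional distribution function, put
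$$e_t(x)=F(\hat q_t(x)\mid x)-\frac tT,\qquad \sigma(x)^2=\frac1T\sum_{t=1}^{T-1}e_t(x)^2 .$$

A *procedure* maps the labeled data, the black box, an input $x$ and an independent random seed to a Borel set $\hat C(x)$. Averaging over the seed, define
$$\operatorname{cov}(x)=\mathbb P[Y\in\hat C(x)\mid X=x,\text{data}],\qquad \operatorname{len}(x)=\mathbb E\big[|\hat C(x)|\mid\text{data}\big].$$
The *error* of the procedure is $\mathcal R=\{\mathbb E(\operatorname{cov}(X)-\tau)^2\}^{1/2}$. The oracle length is
$$L_K(x,\theta)=\inf\{|A|: A\text{ a union of at most }K\text{ intervals},\ \mathbb P[Y\in A\mid X=x]\ge\theta\},$$
with $\inf\emptyset=\infty$.

### 3.2 Smoothed Conformal Interquantile Regression

A *profile* is a vector $\phi\in[0,1]^T$. With a seed $U$ uniform on $(0,1]$, it generates the set $\bigcup_{t:\phi_t\ge U}I_t(x)$. Define
$$m(\phi)=\frac1T\sum_t\phi_t,\qquad \ell_x(\phi)=\sum_t d_t(x)\phi_t,\qquad \langle\phi,\psi\rangle=T\sum_{t=1}^{T-1}(\phi_{t+1}-\phi_t)(\psi_{t+1}-\psi_t).$$
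We call $m(\phi)$ the mass, $\ell_x(\phi)$ the length, and the seminorm $\|\phi\|=\langle\phi,\phi\rangle^{1/2}$ the roughness.

Bin $t$ has conditional probability $1/T+e_t(x)-e_{t-1}(x)$, where $e_0=e_T=0$. By summation by parts and Cauchy–Schwarz, the conditional coverage $c_x(\phi)$ satisfies
$$|c_x(\phi)-m(\phi)|=\Big|\sum_{t=1}^{T-1}e_t(x)(\phi_{t+1}-\phi_t)\Big|\le\|\phi\|\,\sigma(x). \tag{1}$$
This suggests the convex program
$$V_S(x,\theta)=\inf\{\ell_x(\phi):\phi\in[0,1]^T,\ m(\phi)\ge\theta,\ \|\phi\|\le S\}. \tag{2}$$

A *path* is a continuous, coordinatewise nondecreasing family of profiles $(\phi^\theta)_{0\le\theta\le1}$ with $m(\phi^\theta)=\theta$. A path for each input defines the score
$$s(x,y,u)=\min\{\theta:\phi^\theta_t(x)\ge u\}\quad\text{for }y\in I_t(x). \tag{3}$$
Throughout, ties between optimizers are resolved by a fixed measurable rule.

> **Algorithm 1: SCIR**
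>
> **Input:** estimated quantiles, calibration data, level $\alpha$, budget $S>0$, margin $\kappa\in(0,\alpha)$.
>
> 1. For each input $x$, find a minimizer $\phi(x)$ of (2) at $\theta=\tau+\kappa$, scaled to have mass exactly $\tau+\kappa$.
> 2. Form the piecewise linear path through $\mathbf 0$, $\phi(x)$ and $\mathbf 1$.
> 3. Score the calibration pairs by (3), with independent seeds.
> 4. Let $\hat\theta$ be the $r$-th smallest score, where $r=\lceil\tau(n+1)\rceil$. Set $\hat\theta=1$ if $r>n$.
>
> **Output:** the set generated by $\phi^{\hat\theta}(x)$ and a fresh seed.

The threshold $\hat\theta$ corresponds to $\hat k/T$ in CIR, where $\hat k$ is the calibrated number of bins.

A *windowed version* returns a single interval, possibly empty, in $O(T)$ time. Put $h_0=16/(9S^2)$ and suppose $\kappa+h_0\le\alpha$. In Step 1, find the shortest window of $\lceil T(\tau+\kappa+h_0)\rceil$ consecutive bins. Taper its ends quadratically, using the profile $\phi^-$ of Lemma 1 with $K=1$ and $h=h_0$, and scale the result to mass $\tau+\kappa$.

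### 3.3 SCIR with One Score for All Levels (SCIR+)

Fix $x$ and drop it from the notation. Let $\Phi$ be the box of profiles of finite length. For $\lambda,\varepsilon>0$, put
$$w_\lambda(\phi)=m(\phi)-\lambda\ell(\phi),\qquad W(\lambda)=\max_{\phi\in\Phi,\ \|\phi\|\le S}w_\lambda(\phi),$$
and let $\phi_{\lambda,\varepsilon}$ maximize $w_\lambda(\phi)-\varepsilon\|\phi\|^2$ over $\Phi$.

For fixed $\varepsilon$, these maximizers are nested in $\lambda$. However, a fixed roughness budget requires different penalties at different $\lambda$. SCIR+ groups the values of $\lambda$ by penalty and resolves conflicts in favor of the smaller penalty. Maxima and minima of profiles are coordinatewise.

> **Algorithm 2: SCIR+**
>
> **Input:** estimated quantiles, calibration data, budget $S>0$, margin $\kappa\in(0,1/8]$.
>
> 1. For each positive multiple $v$ of $\kappa/2$ in the range of $W$, take the largest $\lambda$ with $W(\lambda)=v$. Call this finite set $\Lambda$.
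> 2. Put $\varepsilon_j=8^j\kappa/S^2$ for $j\ge0$. The *class* $j(\lambda)$ of $\lambda\in\Lambda$ is the largest $j$ with $\|\phi_{\lambda,\varepsilon_j}\|\ge4S$, or $0$ if there is none. Put $\phi_\lambda=\phi_{\lambda,\varepsilon_{j(\lambda)}}$.
> 3. Let $\underline\psi^j_\lambda$ be the maximum of $\phi_{\lambda'}$ over $\lambda'\ge\lambda$ of class $j$, or $\mathbf 0$ if there is none. Let $\overline\psi^j_\lambda$ be the minimum over $\lambda'\le\lambda$ of class $j$, or $\mathbf 1$ if there is none. Define $\pi^j_\lambda\psi=(\psi\vee\underline\psi^j_\lambda)\wedge\overline\psi^j_\lambda$.
> 4. With $J=\lfloor\log_8(1/\kappa)\rfloor-1$, put $\psi_\lambda=\pi^0_\lambda\pi^1_\lambda\cdots\pi^J_\lambda\mathbf 0$.
> 5. Among $\mathbf 0$ and the $\psi_\lambda$, keep those whose points $(m,\ell)$ are vertices of the lower convex hull. Join them linearly in order of mass, and join the last to $\mathbf 1$.
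>
> **Output:** for each $\alpha$, the set obtained by calibrating this path as in Algorithm 1.

## 4 Theoretical Results

We begin with marginal coverage, which follows from the usual rank argument.

**Theorem 1 (Finite-sample).** *If the calibration and test pairs are exchangeable given the training set, both algorithms satisfy $\mathbb P[Y\in\hat C(X)]\ge1-\alpha$.*

*Proof.* Both algorithms produce paths; for SCIR+ this is Proposition 1 in the appendix. Hence $Y\in\hat C(X)$ exactly when the test score is at most $\hat\theta$. The $n+1$ scores are exchangeable, so this has probability at least $r/(n+1)$. ∎

The next result uses two assumptions.

1. **(i.i.d.)** The samples are independent and identically distributed.
2. **(Consistency)** $\mathbb E\,\sigma(X)^2\le\rho^2$ for some $\rho>0$, where the expectation includes the training set.

Assumption 2 is weaker than its levelwise form,
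$$\max_t\mathbb E\,e_t(X)^2\le\rho^2. \tag{4}$$
Guo, Luo and Zhou assume for each $t$ that $\mathbb E[e_t(X)^2\mid\text{training set}]\le\rho_n^2$ with probability at least $1-\rho_n^2$. This implies (4) with $\rho=\sqrt2\rho_n$. For a nonrandom black box and $\rho_n<1$, it is (4) with $\rho=\rho_n$.

**Theorem 2 (Conditional coverage and length).** *Let $\bar S=S$ for SCIR and $\bar S=32S\sqrt{\log(1/\kappa)}$ for SCIR+. Put $\gamma=\bar S\rho+(2n)^{-1/2}$. Under Assumptions 1 and 2, the following hold for all $n$ and $T$.*

*(i) The threshold and the error satisfy*
$$\mathbb E(\hat\theta-\tau)^2\le\gamma^2,\qquad \mathcal R^2\le\bar S^2\rho^2+\frac1{2n}.$$
*For $\zeta,\delta\in(0,1)$, with probability at least $1-\zeta-\delta$,*
$$|\operatorname{cov}(X)-\tau|\le\frac{\bar S\rho}{\sqrt\zeta}+\sqrt{\frac{\log(2/\delta)}{2n}}+\frac2n. \tag{5}$$

*(ii) With probability at least $1-\gamma^2/\kappa^2$, for all $x$ and all $K\ge1$,*
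$$\operatorname{len}(x)\le V_S(x,\tau+2\kappa)\le L_K\big(x,\tau+2\kappa+h_K(x)\big), \tag{6}$$
*where*
$$h_K(x)=\frac{16K^2}{9S^2}+\frac{2K}T+\big(12K^2\sigma(x)^2\big)^{1/3}.$$
*For SCIR, $2\kappa$ can be replaced by $\kappa$. The windowed version satisfies (i), and it satisfies the bound by $L_1$ in (ii) for every value of the test seed.*

At the failure probability $\zeta\asymp\rho^{1/3}$ of the CIR theorem, (5) replaces $\rho^{1/3}$ by $S\rho^{5/6}$. At a fixed failure probability, the term is of order $S\rho$. Neither algorithm takes $\rho$ or $K$ as input.

We next show that $V_S$ is the right benchmark for each individual output of the black box. Fix a quantile vector $q$ whose bins are all finite. Let $\mathcal P(q,\rho)$ be the class of problems in which $X$ is uniform on $[0,1]$, the black box returns $q$ at every input, and Assumptions 1 and 2 hold. Here $V_S$ does not depend on $x$.

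**Theorem 3 (Optimality for every quantile vector).** *Let $b\ge2$ be an integer and $S'=Sb/(b-1)$. For every $q$ and every sample size, any procedure with $\mathcal R\le S\rho$ throughout $\mathcal P(q,\rho)$ satisfies*
$$\sup_{\mathcal P(q,\rho)}\mathbb E\operatorname{len}(X)\ge V_{S'}\big(\tau-2\sqrt b\,S'\rho\big).$$

On this class, SCIR with any $\kappa>S\rho$ has error at most $S\rho+o(1)$ and expected length at most $V_S(\tau+\kappa)+o(1)$ as $n\to\infty$; see the proof of Theorem 2. If $S\rho\to0$ and $b\asymp1/(S\rho)$, then $S'/S\to1$ and the shift of level in Theorem 3 vanishes.

For the comparison with the oracle, call a sequence of procedures *short* on a class of problems if
$$\mathbb P[\operatorname{len}(X)>L_K(X,\tau+h)]\to0$$
uniformly over the class.

**Theorem 4 (Exact trade-off).** *Fix $\alpha\in(0,1/2)$, $K\ge1$ and $\mathcal Y=\mathbb R$. Let $n\to\infty$ and $h\to0$, with $\rho^{2/3}+1/T=o(h)$ and $h/n=o(\rho^2)$. The least worst-case error of a short sequence is as follows.*

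*(a) Under Assumptions 1 and 2, it is*
$$\Big(\frac43+o(1)\Big)\frac{K\rho}{\sqrt h},$$
*and SCIR attains it.*

*(b) For $K=1$, under Assumption 1, condition (4) and unimodality, it is*
$$\Big(\frac43+o(1)\Big)\frac{\sqrt{2\alpha}\,\rho}{\sqrt h},$$
*and windowed SCIR attains it even without unimodality.*

Thus unimodality does not improve even the leading constant in (b). Moreover, an error $O(\rho)$ is incompatible with a vanishing slack $h$, so $S$ has to grow for asymptotic length optimality.

Finally, the additional factor in SCIR+ cannot be removed. A procedure is *nested* if its sets grow as $\alpha$ decreases, for fixed data and seed.

**Theorem 5 (Cost of one score).** *There is an absolute constant $c>0$ with the following property. Let $N\ge2$ be an integer and $T=S^2=1/\kappa=48N^2$. There is a quantile vector $q$ such that, for all sufficiently small $\rho$ and every sample size, any nested procedure satisfying*
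$$\mathbb P[\operatorname{len}(X)\le V_S(1-\alpha+2\kappa)]\ge1-\kappa$$
*for all $\alpha$ throughout $\mathcal P(q,\rho)$ has $\mathcal R\ge cS\sqrt{\log(1/\kappa)}\,\rho$ for some $\alpha$ and some problem in this class.*

SCIR+ meets this length requirement as soon as $\gamma^2\le\kappa^3$.

**Remark:** Randomization can reduce average length in unhelpful ways (Min et al. 2026). The length bound for the windowed version does not rely on this, since it holds for each seed.

Under (4), the order $\rho/\sqrt h$ can also be reached with only one random bin. Allow a window to start only after a multiple of $\lceil hT\rceil$ bins, which costs at most $h$ in level. Form a path by filling bins one at a time, rightwards from that point and then leftwards. For each $\theta$ there are at most $1+1/h$ possible profiles, each of total variation at most $2$. Summing their squared errors in (1) bounds the variance in the proof of Theorem 2 by $4(1+1/h)\rho^2$. This simpler argument gives neither the sharp constant nor the length $V_S$.

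## 5 Conclusion

The roughness of the inclusion probabilities determines how quantile errors affect conditional coverage. Bounding it gives an error linear in $\rho$ without unimodality, together with the best length compatible with that error. One score for all levels costs the square root of a logarithm, and this is sharp.

Both methods are randomized, and only the windowed version retains the speed of CIR. The lower bounds assume no smoothness in $x$, so additional structure may permit better rates. We have not run experiments, and the constant $32$ for SCIR+ has not been optimized.

## Appendix A. Additional Theoretical Results

### A.1 Smooth profiles

**Lemma 1.** *Let $B$ be a union of at most $K$ blocks of consecutive bins, and let $h>0$. There are profiles $\phi^-\le\mathbf 1_B\le\phi^+$ with*
$$|m(\phi^\pm)-m(\mathbf 1_B)|\le h,\qquad\|\phi^\pm\|^2\le\frac{16K^2}{9h}.$$

*Proof.* Let $\tilde B=\bigcup_{t\in B}[(t-1)/T,t/T]$ and $a=3h/(2K)$. Define
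$$g^-(v)=1-\Big(1-\frac{\operatorname{dist}(v,\mathbb R\setminus\tilde B)}a\Big)_+^2,\qquad g^+(v)=\Big(1-\frac{\operatorname{dist}(v,\tilde B)}a\Big)_+^2 .$$
Let $g$ be either function. Each of the at most $2K$ endpoints of $\tilde B$ contributes at most $a/3$ to $\int|g-\mathbf 1_{\tilde B}|$ and at most $4/(3a)$ to $\int g'^2$.

Let $\phi_t$ be the average of $g$ over $[(t-1)/T,t/T]$. The claims on order and mass follow. With $\omega_t(v)=(1-|Tv-t|)_+$, we have $\phi_{t+1}-\phi_t=\int g'\omega_t$. Since $\int\omega_t=1/T$ and $\sum_t\omega_t\le1$, Cauchy–Schwarz gives $\|\phi\|^2\le\int g'^2\le8K/(3a)=16K^2/(9h)$. ∎

**Lemma 2.** *Let $\phi=\phi_{\lambda,\varepsilon}$.*

*(i) For every $\chi\in\Phi$, $w_\lambda(\chi-\phi)\le2\varepsilon\langle\phi,\chi-\phi\rangle$. In particular, $\|\phi\|^2\le1/(2\varepsilon)$.*

*(ii) If $\lambda'<\lambda$, then $\phi\le\phi_{\lambda',\varepsilon}$.*

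*(iii) If $\varepsilon'\le\varepsilon$, then $\|\phi\|\le\|\phi_{\lambda,\varepsilon'}\|\le(\varepsilon/\varepsilon')\|\phi\|$.*

*Proof.* Part (i) is the first-order optimality condition. For its last claim, take $\chi=\mathbf 0$.

For (ii), let $\phi'=\phi_{\lambda',\varepsilon}$ and $g=(\phi-\phi')_+$. Apply (i) to $\phi$ with $\chi=\phi-g$, and to $\phi'$ with $\chi=\phi'+g$. Adding gives
$$(\lambda-\lambda')\ell(g)\le-2\varepsilon\langle\phi-\phi',g\rangle\le0,$$
because $z\mapsto z_+$ is nondecreasing. Hence $g=0$.

For (iii), let $\phi'=\phi_{\lambda,\varepsilon'}$ and $k=\varepsilon/\varepsilon'$. Test each maximizer against the other in (i) and add. This gives $\|\phi'\|^2-(1+k)\langle\phi,\phi'\rangle+k\|\phi\|^2\le0$. By Cauchy–Schwarz, $(\|\phi'\|-\|\phi\|)(\|\phi'\|-k\|\phi\|)\le0$. ∎

### A.2 The path of SCIR+

By Lemma 2(i), $\|\phi_{\lambda,\varepsilon_j}\|\ge4S$ forces $8^j\le1/(32\kappa)$. Thus all classes lie in $\{0,\dots,J\}$. By Lemma 2(iii) and the definition of the class,
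$$\|\phi_\lambda\|\le32S\qquad(\lambda\in\Lambda). \tag{7}$$
By Lemma 2(ii), the profiles within a class are nested. Hence $\underline\psi^j_\lambda\le\overline\psi^j_\lambda$, and each of these is either a member of class $j$ or its constant default.

The key point is that the loss caused by $\pi^j_\lambda$ is controlled by the roughness of its argument alone.

**Lemma 3.** *For $\psi\in\Phi$, $\lambda\in\Lambda$ and every $j$, the profile $\pi^j_\lambda\psi$ lies in $\Phi$, and*
$$\|\pi^j_\lambda\psi\|^2\le\|\psi\|^2+2048S^2,\qquad w_\lambda(\pi^j_\lambda\psi)\ge w_\lambda(\psi)-\frac{\varepsilon_j}2\|\psi\|^2 .$$

*Proof.* Omit the indices. Membership in $\Phi$ follows from $\pi\psi\le\psi\vee\underline\psi$. Write $\pi\psi=\psi+f-g$, where $f=(\underline\psi-\psi)_+$ and $g=(\psi-\overline\psi)_+$.

If $\underline\psi=\phi_{\lambda'}$ with $\lambda'\ge\lambda$, Lemma 2(i) with $\chi=\underline\psi-f$ gives
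$$w_\lambda(f)\ge w_{\lambda'}(f)\ge2\varepsilon_j\langle\underline\psi,f\rangle .$$
In the same way, $\chi=\overline\psi+g$ gives $w_\lambda(g)\le2\varepsilon_j\langle\overline\psi,g\rangle$. In the default cases $f=0$ or $g=0$, and the corresponding bound is trivial. Therefore
$$w_\lambda(\pi\psi)-w_\lambda(\psi)\ge2\varepsilon_j\big(\langle\underline\psi,f\rangle-\langle\overline\psi,g\rangle\big). \tag{8}$$

Fix $t$. Let $z,\underline z,\overline z$ be the increments of $\psi,\underline\psi,\overline\psi$ from $t$ to $t+1$, and interpolate the three profiles linearly on $[t,t+1]$. Let $s$ and $s'$ be the fractions of this segment on which $\psi<\underline\psi$ and $\psi>\overline\psi$, respectively. Then $s+s'\le1$. The increments of $f$ and $g$ are $s(\underline z-z)$ and $s'(z-\overline z)$.

The increment of $\pi\psi$ is thus $(1-s-s')z+s\underline z+s'\overline z$. Its square is at most $z^2+\underline z^2+\overline z^2$, which with (7) proves the roughness bound. The contribution of $t$ to the bracket in (8) is $T$ times
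$$s\,\underline z(\underline z-z)+s'\,\overline z(\overline z-z)\ge-(s+s')z^2/4\ge-z^2/4 .$$
Summing over $t$ proves the second bound. ∎

**Proposition 1.** *Algorithm 2 produces a path such that, for all $\theta\in[0,1]$,*
$$\|\phi^\theta\|\le32S\sqrt{\log(1/\kappa)},\qquad \ell(\phi^\theta)\le V_S(\theta+\kappa).$$

*Proof.* **Nesting and roughness.** The profile $\pi^j_\lambda\psi$ is nondecreasing in $\psi$ and nonincreasing in $\lambda$. So the $\psi_\lambda$ are nested, and Step 5 gives a path. By Lemma 3,
$$\|\psi_\lambda\|^2\le2048S^2\log_8(1/\kappa)\le1024S^2\log(1/\kappa).$$
Convexity extends this bound to the path.

**Value on the grid.** We claim that
$$w_\lambda(\psi_\lambda)\ge W(\lambda)-\kappa/2\qquad(\lambda\in\Lambda). \tag{9}$$
Let $j=j(\lambda)$ and $E=\|\phi_\lambda\|^2$. The map $\pi^j_\lambda$ is constant with value $\phi_\lambda$, so $\psi_\lambda=\pi^0_\lambda\cdots\pi^{j-1}_\lambda\phi_\lambda$. Lemma 2(i) gives
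$$w_\lambda(\phi_\lambda)-W(\lambda)\ge2\varepsilon_j\big(E-S\sqrt E\big). \tag{10}$$
If $j=0$, then $\psi_\lambda=\phi_\lambda$, and the right side is at least $-\varepsilon_0S^2/2=-\kappa/2$.

If $j\ge1$, then $E\ge16S^2$, so the right side of (10) is at least $\frac32\varepsilon_jE$. Each remaining map adds at most $2048S^2\le128E$ to the squared roughness. By Lemma 3, together they lower $w_\lambda$ by at most
$$\frac{\varepsilon_jE}2\sum_{i\ge1}8^{-i}\big(1+128(i-1)\big)=\frac{135}{98}\,\varepsilon_jE<\frac32\,\varepsilon_jE .$$
This proves (9).

**All multipliers.** The function $W$ is continuous, nonincreasing and eventually zero. Let $\Psi=\{\mathbf 0\}\cup\{\psi_\lambda:\lambda\in\Lambda\}$. Then
$$\max_{\psi\in\Psi}w_\lambda(\psi)\ge W(\lambda)-\kappa\qquad\text{for all }\lambda>0. \tag{11}$$
Indeed, $\mathbf 0$ suffices when $W(\lambda)<\kappa/2$. Otherwise some $\lambda'\in\Lambda$ has $\lambda'\ge\lambda$ and $W(\lambda')\ge W(\lambda)-\kappa/2$. Now use $w_\lambda(\psi_{\lambda'})\ge w_{\lambda'}(\psi_{\lambda'})$ and (9).

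**Length.** The case $\theta=0$ is trivial. Let $\theta>0$, and let $\chi\in\Phi$ have $\|\chi\|\le S$ and $m(\chi)\ge\theta+\kappa$. If there is no such $\chi$, the bound is infinite. Letting $\lambda\to0$ in (11) gives $\max_\Psi m\ge\theta$. So $\phi^\theta$ lies on an edge of the hull, with some positive slope $1/\lambda$. For this $\lambda$,
$$\theta-\lambda\ell(\phi^\theta)=\max_\Psi w_\lambda\ge w_\lambda(\chi)-\kappa\ge\theta-\lambda\ell(\chi).$$
Hence $\ell(\phi^\theta)\le\ell(\chi)$. ∎

### A.3 Proof of Theorem 2

**Coverage.** Every profile on either path has roughness at most $\bar S$. Condition on the training set. The distribution function of the score is $G(\theta)=\mathbb E\,c_X(\phi^\theta(X))$. It is continuous, with $G(0)=0$ and $G(1)=1$.

Thus $G(\hat\theta)$ is distributed as the $r$-th of $n$ uniform order statistics, or equals $1$ when $r=n+1$. Its mean is $r/(n+1)$ and its variance is at most $1/(4(n+2))$. Hence
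$$\mathbb E(G(\hat\theta)-\tau)^2\le\frac1{4(n+2)}+\frac1{(n+1)^2}\le\frac1{2n}. \tag{12}$$

Given the data and $\hat\theta$, the variable $\operatorname{cov}(X)$ has mean $G(\hat\theta)$. By (1), it is within $\bar S\sigma(X)$ of $\hat\theta$. Taking expectations over everything,
$$\mathbb E(\operatorname{cov}(X)-G(\hat\theta))^2+\mathbb E(G(\hat\theta)-\hat\theta)^2=\mathbb E(\operatorname{cov}(X)-\hat\theta)^2\le\bar S^2\rho^2. \tag{13}$$
The quantity $\mathcal R^2$ is the sum of the first term in (13) and the left side of (12). The bound on $\hat\theta$ follows from the second term and the triangle inequality in $L^2$.

For (5), apply Markov's inequality to the first term in (13). By Massart (1990), an empirical distribution function deviates from the true one by more than $v$ in supremum norm with probability at most $2e^{-2nv^2}$. Outside this event, $|G(\hat\theta)-\tau|\le v+2/n$, since $|r/n-\tau|\le2/n$. When $r=n+1$, the same bound holds because $\alpha<1/(n+1)$.

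**Length.** By Markov's inequality, $\hat\theta\le\tau+\kappa$ with probability at least $1-\gamma^2/\kappa^2$. On this event, SCIR has $\phi^{\hat\theta}(x)\le\phi(x)$, so $\operatorname{len}(x)\le V_S(x,\tau+\kappa)$. For SCIR+, apply Proposition 1.

For a nonrandom black box, (1) also gives $|G(\theta)-\theta|\le\bar S\rho$ for all $\theta$. By (12), the event then has probability tending to one for any fixed $\kappa>\bar S\rho$. This justifies the comment after Theorem 3.

**Comparison with the oracle.** Let $A\subseteq\mathcal Y$ be a union of at most $K$ disjoint intervals with conditional probability at least $\theta+h_K(x)$. For each interval, take the block of bins that it meets, and let $B'$ be the union of these blocks. Delete the first and last bin of each block, and let $B$ be the union of what remains. Then
$$\ell_x(\mathbf 1_B)\le|A|,\qquad m(\mathbf 1_{B'})\le m(\mathbf 1_B)+2K/T .$$
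Apply (1) to the profile $\phi^+\ge\mathbf 1_{B'}$ of Lemma 1. For every $h>0$,
$$\theta+h_K(x)\le m(\mathbf 1_B)+\frac{2K}T+h+\frac{4K\sigma(x)}{3\sqrt h}.$$
The infimum over $h$ of the last two terms is $(12K^2\sigma(x)^2)^{1/3}$. Therefore $m(\mathbf 1_B)\ge\theta+16K^2/(9S^2)$.

The profile $\phi^-\le\mathbf 1_B$ of Lemma 1, with $h=16K^2/(9S^2)$, is now feasible in (2). So $V_S(x,\theta)\le|A|$, which completes (6).

For the windowed version, take $K=1$ and $\theta=\tau+\kappa$. Then $B$ is a window of at least $\lceil T(\tau+\kappa+h_0)\rceil$ bins, so the selected window has length at most $|A|$. When $\hat\theta\le\tau+\kappa$, the output lies in the selected window for every seed. ∎

### A.4 A reduction for the lower bounds

Let $Q$ and $P$ be two laws on $\mathcal Y$, and let the black box report the exact quantiles of $Q$. Fix an integer $b\ge2$ and put $p=1/b$. Let $X$ be uniform on $[0,1]$.

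Split $[0,1]$ into $M$ equal cells, and each cell into $b$ equal parts. In each cell, mark one part independently and uniformly at random. Let $Y$ have law $P$ on the marked parts and $Q$ elsewhere. For every marking, $\mathbb E\,e_t(X)^2$ equals $p$ times the squared error $e_t^2$ under $P$.

Let $\Omega$ be the event that no labeled point shares a cell with the test point. Then $\mathbb P(\Omega)\to1$ as $M\to\infty$. Let $c_0$ and $c_1$ be the probabilities of $\hat C(X)$ under $Q$ and $P$, averaged over the seed.

On $\Omega$, given the data and $X$, the test point is marked with probability $p$. Averaging over markings therefore gives
$$\sup_{\text{markings}}\mathcal R^2\ge\mathbb E[\mathbf 1_\Omega Z], \tag{14}$$
where
$$Z=(1-p)(c_0-\tau)^2+p(c_1-\tau)^2\ge p(1-p)(c_0-c_1)^2 .$$
The same holds if $Q$ and $P$ depend on an additional independent, observed covariate $u$. In the proofs below, probabilities and expectations include the marking.

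When both laws are uniform within bins, we describe the output by the profile $\phi$ of expected covered fractions of the bins. Then $c_0=m(\phi)$, $c_1=\sum_tP(I_t)\phi_t$ and $\operatorname{len}(X)\ge\ell(\phi)$.

### A.5 Proof of Theorem 3

Put $\beta=\sqrt b\,\rho/S'$ and $\theta=\tau-2\sqrt b\,S'\rho$. We may assume $\theta>0$. The function $V_{S'}$ is finite and convex on $[0,1]$, and it vanishes only at $0$. So it has a positive subgradient $1/\lambda$ at $\theta$, and
$$w_\lambda(\chi)\le\theta-\lambda V_{S'}(\theta)\qquad\text{for every profile with }\|\chi\|\le S'. \tag{15}$$

By Lemma 2, $\|\phi_{\lambda,\varepsilon}\|$ is continuous in $\varepsilon$ and tends to zero as $\varepsilon\to\infty$. Let $\varepsilon\ge\beta/2$ be minimal such that $\phi^*=\phi_{\lambda,\varepsilon}$ has $\|\phi^*\|\le S'$. Then either $\varepsilon=\beta/2$ or $\|\phi^*\|=S'$.

**The two laws.** Let $Q$ and $P$ be uniform within bins, with
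$$Q(I_t)=\frac1T,\qquad P(I_t)=\frac1T-\beta\langle\phi^*,\mathbf 1_{\{t\}}\rangle .$$
The latter masses sum to one because $\langle\phi^*,\mathbf 1\rangle=0$. They are also nonnegative. If $\phi^*_t=0$, then $\langle\phi^*,\mathbf 1_{\{t\}}\rangle\le0$. If $\phi^*_t>0$, lowering this coordinate in Lemma 2(i) gives $2\varepsilon\langle\phi^*,\mathbf 1_{\{t\}}\rangle\le1/T$, and $\beta\le2\varepsilon$.

Under $P$, we have $e_t=\beta T(\phi^*_{t+1}-\phi^*_t)$. Hence $\sigma^2=\beta^2\|\phi^*\|^2\le b\rho^2$, and every marking gives a problem in $\mathcal P(q,\rho)$.

**The bound.** Take $M$ so large that $\mathbb P(\Omega)\ge1-p$. Let $\bar\phi=\mathbb E[\phi\mid\Omega]$, where $\phi$ is the profile of the procedure. Since $c_0-c_1=\beta\langle\phi^*,\phi\rangle$, (14) and Jensen's inequality give
$$(1-p)^2(m(\bar\phi)-\tau)^2\le S^2\rho^2,\qquad p(1-p)^2\beta^2\langle\phi^*,\bar\phi\rangle^2\le S^2\rho^2 .$$
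Thus $m(\bar\phi)\ge\tau-S'\rho$ and $\langle\phi^*,\bar\phi\rangle\le S'^2$. By Lemma 2(i), the choice of $\varepsilon$ and (15),
$$w_\lambda(\bar\phi)\le w_\lambda(\phi^*)+2\varepsilon\big(S'^2-\|\phi^*\|^2\big)\le\theta-\lambda V_{S'}(\theta)+\beta S'^2 .$$
Since $\theta+\beta S'^2=\tau-\sqrt b\,S'\rho\le m(\bar\phi)$, it follows that $\ell(\bar\phi)\ge V_{S'}(\theta)$. Some marking therefore has $\mathbb E\operatorname{len}(X)\ge\mathbb P(\Omega)V_{S'}(\theta)$. Let $M\to\infty$. ∎

### A.6 Proof of Theorem 4

**Upper bounds.** The hypotheses give $n^{-1/2}=o(\rho/\sqrt h)$ and $\rho/\sqrt h=o(h)$. Choose $\kappa=o(h)$ with $\rho/\sqrt h=o(\kappa)$. Then choose $h_0<h$ with $h_0/h\to1$ and $\kappa+1/T+\rho^{2/3}=o(h-h_0)$.

Take $S=4K/(3\sqrt{h_0})$. By Theorem 2(ii) and Markov's inequality for $\sigma(X)^2$, SCIR is short. Theorem 2(i) gives the error in (a).

For (b), the windowed version is short for the same reason. Its window omits a fraction at most $\alpha$ of the bins, and its tapers have width $3h_0/2$ in level. So every increment $\phi^\theta_{t+1}-\phi^\theta_t$ vanishes outside a fixed set of at most $2T(\alpha+3h_0/2)+2$ indices. Restrict Cauchy–Schwarz in (1) to this set. By (4), the right side of (13) becomes $(2\alpha+o(1))S^2\rho^2$, which gives the error in (b).

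**Construction for the lower bounds.** Let $\Gamma=K^2$ in (a) and $\Gamma=2\alpha$ in (b). Fix $p=1/b$, and define
$$p\delta^2=(1-p)\Gamma\rho^2/h,\qquad a=3h/2,\qquad\eta=\delta h .$$
Then $\delta=o(h)$. Let $u$ be uniform on $[\delta,\alpha-h-3\delta]$.

First take $K=1$. Let $Q$ have density $1$ on a plateau of length $\tau+h+2\delta$. Let it have density $\eta$ on two adjacent tails that carry the remaining mass, with mass $u$ on the left.

To obtain $P$, modify each end of the plateau. Remove mass $\delta$ uniformly from the end zone of length $a$. Spread it uniformly over the adjacent piece of tail of $Q$-mass $\delta$. For large $n$, both densities are unimodal.

For general $K$, compress each density horizontally by a factor $K$ and place $K$ copies side by side. The heights, the total plateau length and the total end-zone length $2a$ are unchanged.

As a function of the level, the absolute error under $P$ consists of $2K$ triangles of height $\delta/K$ and base $(a+\delta)/K$. Since $1/T=o(h)$,
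$$\mathbb E\,\sigma(X)^2=(1+o(1))\,p\delta^2h/K^2 .$$
This verifies Assumption 2 in (a) for large $n$.

In (b), the two triangles lie on opposite sides of level $1/2$, and each is translated by $u$. Hence, uniformly in $t$,
$$\mathbb E\,e_t(X)^2\le\frac{p\delta^2(a+\delta)}{3(\alpha-h-4\delta)}=(1+o(1))\frac{p\delta^2h}{2\alpha},$$
which verifies (4) for large $n$.

**The bound.** Under both laws, the plateaus have probability at least $\tau+h$ and total length at most $1$. A short sequence therefore has $\operatorname{len}(X)\le1$ with probability tending to one. On this event, the tails contribute at most $\eta$ to $c_0$ and at most $\eta$ to $c_1-c_0$.

If also $|c_0-\tau|\le2\delta$, the expected uncovered length of the plateaus is at most $h+4\delta+\eta$. Therefore
$$c_0-c_1\ge\frac\delta a(2a-h-4\delta-\eta)-\eta=\Big(\frac43-o(1)\Big)\delta .$$
If instead $|c_0-\tau|>2\delta$, then $Z\ge4(1-p)\delta^2$. In both cases, $Z\ge(16/9-o(1))\,p(1-p)\delta^2$.

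Let $M$ grow fast enough that $\mathbb P(\Omega)\to1$. By (14),
$$\sup\mathcal R^2\ge\Big(\frac{16}9-o(1)\Big)(1-p)^2\,\frac{\Gamma\rho^2}h .$$
Since $b$ is arbitrary, both lower bounds follow. ∎

### A.7 Proof of Theorem 5

Divide the $T=48N^2$ bins into $2N$ consecutive blocks of $24N$ bins. Call them alternately clusters and separators, starting with a cluster. Choose $q$ so that the bins of cluster $j$ have length $T^j$ and those of the separators have length $T^{N+1}$.

For $j=1,\dots,N$, put $\tau_j=(24Nj-4j^2)/T$. Apply Lemma 1 to the first $j$ clusters with $h=16j^2/(9T)$. Since $4j^2-2\ge16j^2/9$, this gives
$$V_S(\tau_j+2\kappa)\le T^{j+1}. \tag{16}$$

**The two laws.** Let $Q$ be uniform within bins, with mass $1/T$ in each. To obtain $P$, do the following for each $i$. Remove mass $\delta/i^2$ from each of the last $24i$ bins of cluster $i$, and add the same amount to each of the first $24i$ bins of the next separator.

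This creates at most $48i$ nonzero errors, each of size at most $24\delta/i$. With $H=\sum_{i\le N}1/i$, we get $\sigma^2\le27648\,H\delta^2/T$. Choose $\delta$ so that the right side equals $\rho^2$. For small $\rho$, we have $\delta\le1/T$, so $P$ is a probability law.

Use the reduction with $p=1/2$ and $\mathbb P(\Omega)\ge0.9$. We may assume that $\mathcal R\le S^2\rho$ for all levels and markings, since otherwise the claim holds with any $c\le1$.

Let $\phi^{(j)}$ be the profile of the procedure at level $\tau_j$. Consider the event that $\Omega$ occurs and, for every $j$,
$$\ell(\phi^{(j)})\le T^{j+1},\qquad m(\phi^{(j)})\ge\tau_j-1/T .$$
By (16), (14) and Markov's inequality, its probability is at least $0.9-N\kappa-2NT^2S^4\rho^2$. This exceeds $1/2$ for small $\rho$.

**The bound.** On this event, the coordinates of $\phi^{(j)}$ outside the first $j$ clusters sum to at most $1$. So the sum of $1-\phi^{(j)}_t$ over these clusters is at most $4j^2+2\le6j^2$.

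Let $D_i$ be the sum of $1-\phi^{(N)}_t$ over cluster $i$. The levels $\tau_j$ increase, so nesting gives $\sum_{i\le j}D_i\le6j^2$ for every $j$. By summation by parts,
$$\sum_{i\le N}\frac{D_i}{i^2}\le\sum_{i\le N}\frac{6(2i-1)}{i^2}\le12H .$$
The coordinates of $\phi^{(N)}$ on the separators sum to at most $1$. Hence, at level $\tau_N$,
$$c_0-c_1\ge\delta\Big(\sum_{i\le N}\frac{24i-D_i}{i^2}-1\Big)\ge11H\delta .$$
By (14), some marking has
$$\mathcal R^2\ge\frac{(11H\delta)^2}8=\frac{121}{8\cdot27648}\,HS^2\rho^2 .$$
Finally, $H\ge\log(N+1)$, which is at least a constant multiple of $\log(1/\kappa)$. ∎

## Appendix B. Non-unimodal Model Case

The best prediction set may have any number of components, even infinitely many. Since (6) holds for all $K$ at once, SCIR also covers this case. Let $L_\infty(x,\theta)$ be the infimum of $|A|$ over all Borel sets of conditional probability at least $\theta$.

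**Corollary 1.** *Fix any distribution of $(X,Y)$, and suppose Assumptions 1 and 2 hold. Let $n,T,S\to\infty$ and $\kappa\to0$, with $S\rho+n^{-1/2}=o(\kappa)$. Then SCIR has $\mathcal R\le S\rho+(2n)^{-1/2}$ and, for every $\epsilon>0$,*
$$\mathbb P\big[\operatorname{len}(X)\le L_\infty(X,\tau+\epsilon)+\epsilon\big]\to1 .$$

*Proof.* The bound on $\mathcal R$ is Theorem 2(i). Fix $x$ with $L_\infty(x,\tau+\epsilon)<\infty$. By outer regularity of Lebesgue measure, some open set has conditional probability at least $\tau+\epsilon$ and length at most $L_\infty(x,\tau+\epsilon)+\epsilon$. Finitely many of its components carry probability at least $\tau+\epsilon/2$.

Hence the events
$$\{L_K(X,\tau+\epsilon/2)\le L_\infty(X,\tau+\epsilon)+\epsilon\}$$
increase to the whole space as $K\to\infty$. For each fixed $K$, $2\kappa+h_K(X)\to0$ in probability. Apply (6), and then let $K\to\infty$. ∎
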